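# Limits of approximation for strategic equilibria in capacitated transit networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the strategic model of transit assignment with rigid capacities, algorithms are stopped when the relative gap, a number between 0 and 1, is small. We ask which values of the gap can be guaranteed in polynomial time on acyclic networks with $m$ arcs and data written in binary. For every $\varepsilon>0$, reaching the gap $1-2^{-m^{1-\varepsilon}}$ is PPAD-hard, even with one origin-destination pair, no priorities and a single arc of nonzero cost. The exponent is sharp: with one pair, the gap $1-2^{-m}$ can be reached in polynomial time, and priorities are allowed provided that no node is an intermediate stop of two lines. With priorities and many pairs there is no such threshold. Reaching the gap $1-1/K$ is then PPAD-hard for any integer $K\ge2$ of polynomial bit length, on networks of bounded depth whose lines have capacity 1 or 2.

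**Key words.** transit networks – strategy – rigid capacities – priorities – gap function – PPAD – hardness of approximation

## 1. Introduction

A passenger who may be refused access to a full vehicle needs a contingency plan rather than a path. Marcotte and Nguyen [10] and Marcotte, Nguyen and Schoeb [11] represent such a plan by a preference list at every node, and allocate scarce capacity by a random queue. Hamdouch, Marcotte and Nguyen [6] added the priority of passengers who stay on board. The model has since been extended to timetables (Hamdouch and Lawphongpanich [5]) and to random perception of costs (Zimmermann, Frejinger and Marcotte [12]).

The cost mapping is not monotone in general, so the usual convergence theorems do not apply. The algorithms of [6] nevertheless bring the relative gap below 1% within a few dozen iterations on the Sioux Falls network. One may therefore hope for an algorithm that does so, in polynomial time, on every network.

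Related models do not settle the question. For a deterministic path-based model with hard capacities and on-board priority, Harks et al. [4] give a polynomial algorithm for one commodity and a finite algorithm for several; see also Feng et al. [2]. On the negative side, Klimm and Warode [9] prove PPAD-hardness for Wardrop equilibria with commodity-specific affine costs, and Griesbach et al. [7] do so for nonseparable linear costs. Those reductions write a game into the cost functions. Here arc costs are constant and common to all users, who interact only through capacities. We know of no earlier complexity lower bound for the strategic model.

This paper shows that, unless PPAD problems can be solved in polynomial time, even a gap of 99% cannot be guaranteed. For one origin-destination (O-D) pair, it locates the threshold: $1-2^{-m^{1-\varepsilon}}$ is hard, whereas $1-2^{-m}$ is attainable if no node is an intermediate stop of two lines. For many pairs with priorities, hardness holds at bounded depth and, for any fixed gap below 1, with polynomially bounded data.

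The main obstacle is that the gap averages over users, so that an error confined to a small part of a network is almost invisible. We overcome it by making errors multiply. Product constructions are classical in hardness of approximation (see Karger, Motwani and Ramkumar [8]). The one used here relies on random boarding, and its size is only linear in the number of factors. No PCP-type theorem is needed.

We begin with an example and a description of the model. We then prove the lower bounds, first without and then with priorities. Finally, we give the algorithm.

## 2. How gaps compound: a small example

Four units of demand start at node $o$ and may walk to either of two stops. At each stop, a vehicle of capacity 1 goes to the destination. Passengers left behind walk to a node $o'$, from which the destination is reached at cost 1. All other costs are zero.

The split $(2,2)$ is an equilibrium. Under the split $(3/2,5/2)$, the average cost is still $1/2$, but the first stop offers the expected cost $1/3$. The ratio of the best cost to the average cost is $2/3$.

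Now replace the costly arc by a copy of the network with halved capacities, and repeat until there are $k$ stages. If every stage is unbalanced in the same proportion, the ratio is $(2/3)^k$. Moreover, an imbalance at one stage cannot change the demand at the next as long as all vehicles are full. If some vehicle is not full, a passenger can walk to it and travel for free, and the ratio is zero.

Thus, unless the ratio is exponentially small, some stage is almost in equilibrium. In Section 4.1 we build a stage for which this is hard to achieve.

## 3. Loading and the relative gap

We use the model of [6], with the following notation.

| Symbol | Meaning |
|---|---|
| $G=(N,A)$ | acyclic network with $m$ arcs |
| $c_a\ge0$, $u_a\in(0,\infty]$ | cost and capacity of arc $a$ |
| $x$ | demand-feasible vector of strategic flows |
| $C^s(x)$ | expected cost of strategy $s$ |
| $f_a$ or $f(j,k)$ | volume on arc $a=(j,k)$ |
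| $z_j$ or $z(j)$ | volume passing through node $j$ |

Finite data are rational and written in binary. The arcs of finite capacity are partitioned into paths of constant capacity, called *lines*. The other arcs are *walking arcs*. An arc is *saturated* if $f_a=u_a$. The *depth* of $G$ is the largest number of arcs on a path.

Each O-D pair uses only the subnetwork formed by the paths from its origin to its destination. We assume that every node of this subnetwork, except the destination, has an outgoing walking arc in it. A *strategy* orders the outgoing arcs at each node of the subnetwork.

Nodes are loaded in topological order. A passenger who arrives on a line, and whose first choice is the next arc of that line, has priority and obtains that arc. Every other passenger draws a uniform queue position $\theta\in[0,1)$, independently at each node, and takes the first arc of the list that still has room.

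Each arc therefore has a *closing position* $\tau_a$, and is open to the queue exactly when $\theta<\tau_a$. An unsaturated arc has $\tau_a=1$. As in [6], an arc filled by priority passengers has $\tau_a=0$. The closing positions determine $C^s(x)$ for both used and unused strategies. When every line consists of one arc, we obtain the no-priority model of [10, 11].

Let $X$ be the set of demand-feasible vectors, and put
$$T(x)=\langle C(x),x\rangle=\sum_a c_af_a,\qquad T^*(x)=\min_{x'\in X}\langle C(x),x'\rangle .$$
The **relative gap** of [6] is
$$g(x)=1-T^*(x)/T(x),$$
with $g(x)=0$ if $T(x)=0$. Equilibria are the zeros of $g$. The inequality $g(x)\le1-1/K$ says that passengers pay, in total, at most $K$ times the cost of their best responses.

In the lower bounds, *finding* $x$ means only reporting its arc volumes, to a prescribed inverse-polynomial absolute accuracy. Appendix A shows that this covers algorithms that return a list of strategies with their flows.

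## 4. Hardness of reducing the gap

We start from two published results.

**Theorem 1.** *The following problems are PPAD-hard.*

(a) *(Chen, Deng and Teng [1].) For any fixed $c>0$, find an $n^{-c}$-approximate Nash equilibrium of an $n\times n$ bimatrix game with payoffs in $[0,1]$.*

(b) *(Filos-Ratsikas et al. [3].) Given, for each $k=1,\dots,n$, one equation of the form $y_k=1-y_i$ or $y_k=\min\{1,y_i+y_j\}$, find $y\in[0,1]^n$ that satisfies every equation within a certain absolute constant $\varepsilon_0>0$.*

### 4.1. One pair, without priorities

For $Q\in[0,1]^{n\times n}$, call a probability vector $y$ an *$\eta$-solution* if
$$y^{\top}Qy\le (Qy)_l+\eta\qquad\text{for all } l. \tag{1}$$

Finding one is PPAD-hard for inverse-polynomial $\eta$, by the usual symmetrization of Theorem 1(a). Indeed, rescale the payoff matrices $P_1,P_2$ to $[2/3,1]$, and let $Q$ be the all-ones matrix minus $\begin{pmatrix}0&P_1\\P_2^\top&0\end{pmatrix}$. If one block of $y$ has mass below $1/4$, its strategies earn at least $1/2$ and the others less than $1/4$. This contradicts (1) when $\eta\le3/16$. Both masses are thus at least $1/4$, and the normalized blocks form a $16\eta$-approximate equilibrium of the original game.

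Given $Q$ and $\eta\le1$, set
$$\kappa=\frac1{384n},\qquad U=\Big\lceil\frac{n+6}{\kappa\eta}\Big\rceil,\qquad D=400nU,$$
$$w_{ij}=128\kappa U\,(2+Q_{ij}-\mathbf 1_{i=j}),\qquad \sigma_i=(4+8\kappa)U-\frac12\sum_jw_{ij},$$
$$\sigma_0=\frac9{10}D-4nU-\sum_{i=1}^n\sigma_i .$$

Table 1 defines a *stage*, with entrance $o$, overflow node $o'$ and destination $t$. An *exit* is an arc into $t$. All costs are zero, and each arc of finite capacity is a line by itself.

**Table 1.** Arcs of a stage ($1\le i,j\le n$)

| Tail | Exit capacity | Other finite arcs (head: capacity) | Walking arcs to |
|---|---|---|---|
| $o$ | – | – | $h$, all $p_i$, all $r_j$ |
| $h$ | $\sigma_0$ | $b:1$; $\ e_i:U$; $\ p_i:7U$; $\ r_j:8U-\sum_iw_{ij}$ | $o'$ |
| $b$ | – | – | all $e_i$ |
| $e_i$ | – | $p_i:U$ | $r_i$ |
| $p_i$ | $\sigma_i$ | $r_j:w_{ij}$ | $o'$ |
| $r_j$ | $4U$ | – | $o'$ |

The unit of flow at $b$ plays the game. What it sends to $e_j$ spills over to $r_j$, and the resulting crowding is felt at $e_i$ through the arc $(p_i,r_j)$. The walking arcs out of $o$ make every exit accessible on foot, as in Section 2.

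We record some consequences of the definitions:

- $\kappa U\ge7$, and all row and column sums of $w$ are at most $U$;
- $\sigma_i\ge3U$ for $i\ge1$, and $351nU\le\sigma_0\le353nU$;
- the finite capacities leaving any $p_i$ or $r_j$ add up to at most $5U$;
- the exit capacities add up to $9D/10$.

Consider a capacity-feasible flow of value $D$ from $o$ to $\{t,o'\}$ that saturates all exits. Define *overflow probabilities* by $v(t)=0$, $v(o')=1$ and
$$z_j\,v(j)=\sum_k f(j,k)\,v(k).$$
If $z_j=0$, let $v(j)$ be the least value of $v$ at a successor of $j$. Flow conservation gives $v(o)=1/10$. We call such a flow *stable* if
$$f(j,k)\,\big(v(k)-v(l)\big)\le U^{-2} \tag{2}$$
for all arcs $(j,k)$ and $(j,l)$ such that $(j,l)$ is unsaturated.

**Lemma 1.** *In a stable flow, the volumes $y_i=f(b,e_i)$ form an $\eta$-solution.*

*Proof.* *Step 1: the large volumes.* We have $v(h)\le1-\sigma_0/D<1/7$. Let $q$ be any of the $2n$ nodes $p_i,r_j$. Then
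$$v(q)\ge1-5U/z_q. \tag{3}$$
If $f(o,q)\ge10U$, then $v(q)\ge1/2$, and the arcs $(o,q)$, $(o,h)$ violate (2). Hence $f(o,q)<10U$ and $z_q\le20U$. Since the exit of $q$ carries at least $3U$, we get $v(q)\le9/10$. The same bound follows at the nodes $e_i$ and $b$.

Node $h$ receives at least $380nU$. Its finite arcs carry at most $353nU+16nU+1$, so $f(h,o')\ge U$. By (2), every finite arc leaving $h$ is saturated. In particular, $\sum_iy_i=1$ and $z_q\ge7U$.

It follows that $f(p_i,o')\ge2U$, so (2) forces every arc $(p_i,r_j)$ to be saturated. Also $v(q)\ge2/7$ by (3), and (2) at $o$ yields
$$f(o,q)\le7U^{-2}\le1/U. \tag{4}$$

*Step 2: the arcs $(e_i,p_i)$ are almost full.* Put
$$\varphi_i=U-f(e_i,p_i),\qquad \xi_j=y_j+\varphi_j+f(o,r_j),$$
$$\rho_j=v(r_j)-\tfrac12,\qquad \pi_i=v(p_i)-\big(\tfrac12-\kappa\big).$$
Then $f(e_i,r_i)=y_i+\varphi_i$, $\ z(r_j)=8U+\xi_j$ and $z(p_i)=8U+f(o,p_i)-\varphi_i$. The definitions of $v$ and $\sigma_i$ give
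$$\rho_j=\frac{\xi_j}{2(8U+\xi_j)},\qquad z(p_i)\,\pi_i=\big(\tfrac12+\kappa\big)\big(f(o,p_i)-\varphi_i\big)+\sum_jw_{ij}\rho_j. \tag{5}$$
Let $\rho=\max_j\rho_j$. From (4), (5) and $z(p_i)\ge7U$ we get $\pi_i\le U^{-2}+\rho/7$. Therefore
$$v(r_i)-v(p_i)\ge\kappa+\rho_i-\rho/7-U^{-2}. \tag{6}$$

Whenever the right-hand side is at least $\kappa/2$, condition (2) at $e_i$ gives $\varphi_i\le2/(\kappa U^2)\le1/U$. This applies to an index with $\rho_i=\rho$, for which consequently $\xi_i\le2$. Hence $\xi_j\le2$ for all $j$, and $\rho\le1/(8U)$. The right-hand side of (6) is then at least $\kappa/2$ for every $i$. Thus $\varphi_i\le1/U$ for every $i$.

*Step 3: linearization.* Write $\pm\epsilon$ for a term of absolute value at most $\epsilon$. Since $\xi_j=y_j\pm2/U$ and $\xi_j\le2$, we have $\rho_j=y_j/(16U)\pm U^{-2}$. By (5),
$$z(p_i)\,\pi_i=8\kappa\big(2+(Qy)_i-y_i\big)\pm2/U.$$
As $z(p_i)=8U\pm1/U$, this implies $|\pi_i|\le1/U$ and
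$$U\pi_i=\kappa\big(2+(Qy)_i-y_i\big)\pm1/U.$$
Let $\omega_i=v(e_i)-(\frac12-\kappa)$. Then
$$(U+y_i)\,\omega_i=(U-\varphi_i)\pi_i+(y_i+\varphi_i)(\kappa+\rho_i)=\kappa\big(2+(Qy)_i\big)\pm2/U.$$
So $|\omega_i|\le1/U$, and $U\omega_i=\kappa(2+(Qy)_i)\pm3/U$.

All arcs leaving $b$ are unsaturated, so (2) gives $y_i(\omega_i-\omega_l)\le U^{-2}$ for all $i,l$. Multiplying by $U$ and summing over $i$, we obtain
$$\kappa\big(y^\top Qy-(Qy)_l\big)\le(n+6)/U\le\kappa\eta. \qquad\square$$

**Theorem 2.** *For every fixed $\varepsilon\in(0,1)$, it is PPAD-hard to find a strategic vector $x$ with*
$$g(x)\le1-2^{-m^{1-\varepsilon}},$$
*even in acyclic networks with one O-D pair, no priorities, and a single arc of nonzero cost.*

Networks without priorities have an equilibrium ([11]; [6, Section 4.1]), so the required vector exists.

*Proof.* Take $k$ stages with a common destination $t$. Stage $\nu$ has entrance $o_\nu$ and overflow node $o_{\nu+1}$, and its capacities are multiplied by $10^{k-\nu}$. Add a walking arc $(o_{k+1},t)$ of cost 1. The demand from $o_1$ to $t$ is $10^{k-1}D$.

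The exits cannot carry all the demand, so $T(x)>0$ for every $x$. The tail of each exit can be reached from $o_1$ on foot at zero cost. An unsaturated exit would therefore give $T^*(x)=0$ and $g(x)=1$.

Assume $g(x)<1$. Then all exits are saturated, stage $\nu$ receives exactly $10^{k-\nu}D$, and the average cost is $10^{-k}$. After division by $10^{k-\nu}$, the volumes in stage $\nu$ form a flow of value $D$ that saturates all exits. We work with these rescaled volumes.

Let $V_j$ be the least expected cost from $j$ to $t$ under $x$. A passenger who sorts the successors of $j$ by $V$ obtains the best open arc at every queue position. At that position, this passenger does at least as well as those actually loaded. Hence, within a stage,
$$z_jV_j\le\sum_i f(j,i)\,V_i. \tag{7}$$
An unsaturated arc $(j,l)$ is open at all positions, so any $V_i$ in (7) may be replaced by $V_l$. If $z_j=0$, all arcs leaving $j$ are open.

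Fix a stage with entrance $o$ and overflow node $o'$, and put $\lambda_j=v(j)V_{o'}-V_j$. By (7) and backward induction,
$$\lambda_j\ge0,\qquad z_j\lambda_j\ge\sum_if(j,i)\lambda_i. \tag{8}$$
Suppose that (2) fails at a node $j_0$. The replacement in (7) gives $z_{j_0}\lambda_{j_0}\ge U^{-2}V_{o'}$. Summing (8) over the nodes of the stage that precede $j_0$ in a topological order gives $D\lambda_o\ge z_{j_0}\lambda_{j_0}$. An unstable stage therefore satisfies
$$V_o\le\frac{1-\gamma}{10}\,V_{o'},\qquad\text{where }\gamma=\frac{10}{DU^2}.$$
If no stage is stable, then
$$1-g(x)=10^kV_{o_1}\le(1-\gamma)^k<2^{-\gamma k}. \tag{9}$$

A stage has $m_0=n^2+12n+4$ arcs, so $m\le2km_0$. Choose a polynomially bounded integer $k$ with $k^\varepsilon\ge2m_0/\gamma$. The network has polynomial encoding length, and $\gamma k\ge m^{1-\varepsilon}$. By (9), a vector with the stated gap has a stable stage. By Lemma 1, that stage yields an $\eta$-solution, which we find by testing (1) in every stage. If volumes are known only to a sufficiently small inverse-polynomial accuracy, we round each candidate to a probability vector and test (1) with $2\eta$. $\square$

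The capacities in this proof have polynomially many digits, but exponential size, and the depth is unbounded. The next construction has neither feature.

### 4.2. Many pairs, with priorities

We first put the system of Theorem 1(b), with $n_0$ variables, into a uniform shape. Attach to each variable a chain of $4n_0$ successive negations. Take each input of an original equation from its own element of the appropriate chain, at an odd position for a sum and at an even position for a negation. All equations now have the form
$$y_k=\min\Big\{1,\sum_{i\in I_k}(1-y_i)\Big\},\qquad k=1,\dots,n, \tag{10}$$
where $|I_k|\in\{1,2\}$, $k\notin I_k$, and each index belongs to at most two sets $I_k$. Errors add up along the chains. It is therefore PPAD-hard to solve (10) within $5\delta$, where $\delta=\varepsilon_0/(5(8n_0+1))$.

**Theorem 3.** *It is PPAD-hard, given an acyclic network with priorities and an integer $K\ge2$, to find $x$ with $g(x)\le1-1/K$, even if a vector with gap at most $1/K$ is known to exist. This holds for networks of depth at most 14 whose lines are node-disjoint, have two arcs each, and have capacity 1 or 2.*

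*The graph in the reduction does not depend on $K$, which may be any integer $K\ge2$ of polynomial bit length. Costs and demands are integers bounded by a polynomial in $m$ and $K$.*

*Proof.* *Construction.* Let $M=\lceil4nK/\delta\rceil$. A *wire* is a pair $w=(i,k)$ with $i\in I_k$. Create lines $W_w^0,W_w^1$ for each wire, and lines $R_k^0,R_k^1,F_k,H_k$ for each $k$. Every line has a first, a middle and a last stop. Line $F_k$ has capacity $|I_k|$, and the others have capacity 1.

There is one O-D pair for each variable, one for each wire, and one *main* pair. Each has its own origin and destination. Table 2 lists their routes. A starred line is boarded at its middle stop, and any other line at its first stop. Every line is left at its last stop.

**Table 2.** Routes of the O-D pairs

| Pair | Demand | Route 0 | Route 1 | Escape cost |
|---|---|---|---|---|
| variable $i$ | 1 | all $W^0_{(i,k)}$, then ${}^*R_i^0$ | all $W^1_{(i,k)}$, then ${}^*R_i^1$ | $M$ |
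| wire $w=(i,k)$ | 1 | ${}^*W_w^1$ | ${}^*W_w^0,\ F_k$ | $M$ |
| main (two routes for each $k$) | $2n$ | $R_k^1,\ {}^*H_k$ | $R_k^0,\ {}^*F_k,\ H_k$ | $2KM$ |

Along each route, walking arcs join the origin, the successive lines and the destination. These arcs and the lines have cost zero. From the tail of each line arc on its routes, a pair has a walking *escape arc* to its destination, with the cost shown. The main pair also has a direct walking arc of cost 1.

Lines are visited in the order $W,R,F,H$, and a path meets at most two lines $W$. The network is thus acyclic, with depth at most 14.

No pair can reach its destination by straying onto another route. For the main pair, the only side arcs end at other destinations. A variable pair can stray only to lines $F$ and $H$. A wire $(i,k)$ can stray only to lines $W$ of another wire $(i,k')$, to lines $R$ and $H$, and to $F_{k'}$ or $F_i$, where $k',i\ne k$. None of these leads to the destination of the pair concerned.

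*Only the main pair matters in $T^*$.* Fix any $x$. A variable or wire pair is never refused at a first stop, because capacity there covers all possible demand. Each of its two routes boards at one middle stop. Let $\bar u_0,\bar u_1$ be the capacities left at these stops by priority passengers. The volumes that compete for them add up to at most 1. Hence one of the two routes succeeds with probability at least
$$\min\{1,\bar u_0+\bar u_1\}.$$

For a wire, the priority passengers belong to one variable pair, so $\bar u_0+\bar u_1\ge1$. Its best response costs zero.

For variable $k$, let $E_k$ be the volume of main passengers who escape from the two routes of index $k$. All other passengers on these routes use the second arc of $H_k$. Thus $\bar u_0+\bar u_1\ge1-E_k$, and the best response costs at most $ME_k$.

Since $2KM\sum_kE_k\le T(x)$, these pairs contribute at most $T(x)/(2K)$ to $T^*(x)$. Let $V\le1$ be the best-response cost of the main pair. If $g(x)\le1-1/K$, then
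$$2nV\ge T(x)/(2K). \tag{11}$$
The lines $H_k$ carry at most half of the main demand, so $T(x)>0$. Hence (11) gives $V>0$ and $T(x)\le4nK$. In particular, the total volume on escape arcs is at most $\delta$.

*Decoding.* For $j\in\{0,1\}$, let $\alpha_k^j$, $\beta_k^j$ and $\zeta_w^j$ be the volumes that complete route $j$ for the main pair (index $k$), variable $k$ and wire $w$, respectively. Then $\beta_k^0+\beta_k^1\ge1-\delta$ and $\zeta_w^0+\zeta_w^1\ge1-\delta$.

Because $V>0$, every main route boards a saturated arc. On route 0, this is the first arc of $R_k^1$ or the second arc of $H_k$. In either case,
$$\alpha_k^0+\alpha_k^1\ge1-\delta.$$
On route 1, it is the first arc of $R_k^0$ or of $H_k$, or the second arc of $F_k$. Together with the capacities of $F_k$ and $H_k$, this gives
$$\Big|\alpha_k^1-\min\Big\{1,\sum_{i\in I_k}\big(1-\zeta^1_{(i,k)}\big)\Big\}\Big|\le\delta. \tag{12}$$
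For $w=(i,k)$, the capacities of $W_w^0,R_i^1$ and of $W_w^1,R_i^0$ give, respectively,
$$\zeta_w^1\le1-\beta_i^0\le\beta_i^1+\delta\le1-\alpha_i^0+\delta\le\alpha_i^1+2\delta,$$
$$\zeta_w^1\ge1-\zeta_w^0-\delta\ge\beta_i^1-\delta\ge1-\beta_i^0-2\delta\ge\alpha_i^1-2\delta.$$
By (12), the numbers $y_k=\alpha_k^1$ solve (10) within $5\delta$.

*A vector with a small gap.* By Brouwer's theorem, (10) has an exact solution $y$. Let variable $i$ and each wire $(i,k)$ send $y_i$ on route 1 and $1-y_i$ on route 0. With $p=1/(2KM)$, let the main pair send $y_k/(1-p)$ on route 1 and $(1-y_k)/(1-p)$ on route 0, for each $k$. The rest of its demand takes the direct arc. Passengers escape only when refused.

No wire passenger is refused. By (10), exactly $y_k$ main passengers complete route 1, and then exactly $1-y_k$ complete route 0. A used main route therefore fails with probability $p$ and costs 1. On an unused main route, the starred line is filled by priority passengers. Hence $V=1$, and $T^*(x)\ge2n$.

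At most $p/(1-p)\le2p$ passengers of each variable pair escape. So $T(x)\le2n+2npM=2n+n/K$, and $g(x)\le1/K$. $\square$

## 5. Attaining the threshold for one pair

We now consider one pair $(o,t)$ with demand $D$, and delete the nodes that lie on no $o$–$t$ path. We assume that no node is an intermediate stop of two lines. This holds in the no-priority model, in the networks of Section 4, and in the test networks of [6].

### 5.1. Choosing the volumes

By linear programming, compute the least value $B$ of $\max_a c_af_a$ over capacity-feasible flows of value $D$. Put $\hat u_a=\min\{u_a,B/c_a\}$, with $\hat u_a=u_a$ if $c_a=0$. Let $d_j$ be the in-degree of $j$.

Start from the polytope of flows of value $D$ with $f\le\hat u$, and scan the nodes $j\ne o$ in reverse topological order. When $j$ is reached, its outgoing volumes have been fixed, so $z_j$ is known (with $z_t=D$). Perform the following steps, always optimizing over the current polytope.

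1. If a line enters $j$ by an arc $a$ and leaves it by a saturated arc, call $a$ *protected*. Fix $f_a$ at its maximum and put $Z_j=z_j-f_a$. Otherwise put $Z_j=z_j$.
2. For each unprotected arc $a$ entering $j$ in turn, compute the maximum $\mu_a$ of $f_a$ and impose $f_a\ge\min\{\mu_a,Z_j/d_j\}$.
3. Fix all volumes entering $j$ at their values in a vertex of the polytope.

The polytope always remains a nonempty flow polytope with lower and upper bounds. By total unimodularity, processing $j$ multiplies a common denominator of the data by at most $d_j$. The procedure therefore runs in polynomial time.

Let $f$ be the resulting flow. Call an arc *slack* if $f_a<\hat u_a$, and let $S$ be the set of nodes reachable from $o$ along slack arcs.

**Lemma 2.** *If $B>0$, then $t\notin S$. Moreover, every slack arc $a=(i,j)$ with $i\in S$ is unprotected and satisfies $f_a\ge Z_j/d_j$.*

*Proof.* If $t\in S$, augment $f$ along a slack path and scale the result back to value $D$. This lowers $\max_a c_af_a$ below $B$, a contradiction.

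Suppose that $a$ violates the second assertion. If $a$ is protected, then $f_a<u_a\le z_j$, so another arc $a'$ entering $j$ has positive volume. If $a$ is unprotected and $f_a<Z_j/d_j$, then another unprotected arc $a'$ entering $j$ has $f_{a'}>Z_j/d_j$. In both cases, $f_a$ equals the maximum computed when $a$ was treated.

Take a path from $o$ that ends with $a'$ and has positive volumes. Move a small amount of flow from it to a slack path from $o$ that ends with $a$. Apart from $a$ and $a'$, this changes only arcs whose heads precede $j$. All constraints in force when $f_a$ was maximized remain satisfied, and $f_a$ increases. This is a contradiction. $\square$

### 5.2. Choosing the strategies

Let $Y_j$ be the total volume on the unsaturated arcs leaving $j$. At $j$, every passenger lists the saturated arcs first, in a common order. This order starts with the continuation of the protected arc, if there is one. If $Y_j>0$, the next entry is an unsaturated arc $a$, drawn with probability $f_a/Y_j$. The remaining arcs follow in any order. The draws are independent across nodes, which specifies a strategic vector $x$ in product form.

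Loading $x$ reproduces $f$, by induction in topological order. If no saturated arc leaves $j$, everybody obtains the arc drawn. Otherwise, exactly the passengers on the protected arc, if any, have priority, and the queue has mass $Z_j$. Its first $Z_j-Y_j$ members fill the saturated arcs, and its last $Y_j$ members obtain the arcs they drew.

In particular, if $Y_j>0$, a passenger who has no priority on a saturated arc leaves $j$ by an unsaturated arc with probability at least $Y_j/Z_j$, whatever the strategy.

**Theorem 4.** *Consider an acyclic network of depth $\ell$ with one O-D pair, in which no node is an intermediate stop of two lines. One can compute in polynomial time a strategic vector $x$ in product form, together with its arc volumes, such that*
$$g(x)\le1-\frac1{\min\{2^m,\,m^{\ell}\}}.$$

*Proof.* The vector above has $T(x)\le mB$, so we may assume $B>0$. Let $\Pi_i$ be the maximum, over paths from $i$ to $t$, of the product of the in-degrees of their interior nodes. Fix a strategy $s$. Let $J_a$ be its expected remaining cost on entering arc $a$, including $c_a$. We claim that
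$$f_aJ_a\ge B/\Pi_i\qquad\text{for every unsaturated arc } a=(i,j)\text{ with } i\in S. \tag{13}$$

We use induction in reverse topological order. If $a$ is not slack, then $c_af_a=B$, and (13) holds.

If $a$ is slack, then $j\in S$, and $j\ne t$ by Lemma 2. At least one unsaturated arc leaves $j$, namely a walking arc. By induction, $Y_j>0$, and every such arc $a'$ has $J_{a'}\ge B/(\Pi_jY_j)$. Since $a$ is unprotected, it confers no priority on a saturated arc. Thus
$$J_a\ge\frac{Y_j}{Z_j}\cdot\frac{B}{\Pi_jY_j}=\frac B{\Pi_jZ_j}.$$
Lemma 2 now gives $f_aJ_a\ge B/(d_j\Pi_j)\ge B/\Pi_i$, which proves (13).

The same computation at $o$, where $Z_o=D$, gives $DC^s(x)\ge B/\Pi_o$. As $s$ was arbitrary,
$$1-g(x)\ge1/(m\Pi_o).$$
Clearly $\Pi_o\le m^{\ell-1}$. The in-degrees of the interior nodes of a path add up to at most $m-1$, and $d\le3^{d/3}$ for every positive integer $d$. Hence also $m\Pi_o\le m\,3^{(m-1)/3}\le2^m$. $\square$

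## 6. Conclusion

Unless PPAD problems can be solved in polynomial time, the good numerical behavior reported in [6] cannot be turned into a worst-case guarantee, whatever the algorithm. For one pair, and at most one line passing through each node, the ratio $T/T^*\le2^{m^c}$ is attainable for $c=1$ and hard for every $c<1$. Theorem 4 also shows that, for this class, superpolynomial hardness requires unbounded depth. Theorem 3 shows that neither of its guarantees extends to many pairs with priorities.

We have not determined whether Theorem 4 holds when several lines pass through a node, or whether Theorem 2 holds, for a constant gap, with polynomially bounded integer capacities.

## A. Loading in finite precision

We show that, in the networks of Section 4, volumes can be computed to the required accuracy from an explicit list of strategies and flows. Loading one node exactly takes polynomial time, since each successive closing position solves a linear equation. This settles the bounded-depth networks of Theorem 3. For Theorem 2, we bound the propagation of rounding errors.

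Consider a node with $d$ outgoing arcs and no priorities, and add passengers of total mass $\epsilon$. No arc closes later than before. Otherwise, among the arcs that do, take the one with the earliest old closing position. Before that position, no additional arc is open. Every passenger who used to take the chosen arc still takes it, so it fills no later than before, a contradiction.

Let $\chi_a$ be the mass of old passengers who lose arc $a$. If $\chi_a>0$, the arc is full. Their places are taken by new passengers, or by old passengers displaced from arcs that now close earlier. Hence $\chi_a\le\epsilon+\sum_{a'}\chi_{a'}$, where the sum runs over those earlier arcs. It follows that $\sum_a\chi_a\le(2^d-1)\epsilon$.

Comparing two arbitrary inputs with their coordinatewise minimum, we see that loading the node is $2^{d+1}$-Lipschitz in the $\ell_1$ norm of the strategic flows. Over the whole network, errors grow by a factor of at most $2^{O(m)}$. Rounding to polynomially many bits after each node is therefore sufficient.

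## References

1. Chen, X., Deng, X., Teng, S.-H.: Settling the complexity of computing two-player Nash equilibria. J. ACM 56(3), Article 14 (2009)
2. Feng, L., Sun, H., Nie, Y., Xie, J., Li, J.: Enforcing priority in schedule-based user equilibrium transit assignment. arXiv:2601.07712 (2026)
3. Filos-Ratsikas, A., Giannakopoulos, Y., Hollender, A., Lazos, P., Poças, D.: On the complexity of equilibrium computation in first-price auctions. SIAM J. Comput. 52, 80–131 (2023)
4. Harks, T., Jäger, S., Markl, M., Schiewe, P.: An equilibrium model for schedule-based transit networks with hard vehicle capacities. arXiv:2406.17153 (2024)
5. Hamdouch, Y., Lawphongpanich, S.: Schedule-based transit assignment model with travel strategies and capacity constraints. Transportation Res. B 42, 663–684 (2008)
6. Hamdouch, Y., Marcotte, P., Nguyen, S.: Capacitated transit assignment with loading priorities. Math. Program. 101, 205–230 (2004)
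7. Griesbach, S.M., Harks, T., Klimm, M., Markl, M., Warode, P.: Carbon pricing in traffic networks. arXiv:2508.09280 (2025)
8. Karger, D., Motwani, R., Ramkumar, G.D.S.: On approximating the longest path in a graph. Algorithmica 18, 82–98 (1997)
9. Klimm, M., Warode, P.: Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians. arXiv:1811.08354 (2018)
10. Marcotte, P., Nguyen, S.: Hyperpath formulations of traffic assignment problems. In: Marcotte, P., Nguyen, S. (eds.), Equilibrium and Advanced Transportation Modelling, Kluwer, 1998, pp. 175–199
11. Marcotte, P., Nguyen, S., Schoeb, A.: A strategic flow model of traffic assignment in static capacitated networks. Oper. Res. 52, 191–212 (2004)
12. Zimmermann, M., Frejinger, E., Marcotte, P.: A strategic Markovian traffic equilibrium model for capacitated networks. Transportation Sci. 55, 574–591 (2021)
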